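# A nonmonotone trust-region method with convergent iterates for definable nonsmooth equations with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify Kimiaei's nonmonotone trust-region method for box-constrained equations so that it applies to locally Lipschitz semismooth systems, whose merit function need not be differentiable. Every accumulation point is shown to be Clarke stationary, without boundedness or uniform continuity assumptions. If, in addition, the system is definable in an o-minimal structure near one accumulation point, then the entire sequence converges and has finite length. The proof rests on a Kurdyka–Łojasiewicz inequality for convex combinations of subgradients taken from the whole trust region. With projected Newton steps, the same method converges superlinearly to regular solutions. An example shows that the range of the exponent in our acceptance test cannot be extended to its endpoint.

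**Keywords** Nonsmooth equations · Box constraints · Nonmonotone trust-region method · Convergence of iterates · Kurdyka–Łojasiewicz inequality · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 65H10 · 65K05 · 49J52

## 1 Introduction

This paper deals with the problem

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\}, \tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$ and $F$ is a locally Lipschitz map from an open neighbourhood of $\Omega$ into $\mathbb R^n$. Nondifferentiable systems of this kind arise, for instance, from complementarity problems. We use the merit function

$$h(x):=\|F(x)\|,$$

and call $x^*\in\Omega$ *stationary* if some element $V$ of Clarke's generalized Jacobian $\partial F(x^*)$ [9] satisfies

$$F(x^*)^TV(x-x^*)\ge0\qquad\forall x\in\Omega. \tag{2}$$

For smooth $F$, this is the usual first-order condition for minimizing $f:=\frac12h^2$ over $\Omega$.

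Kimiaei [15] proposed a nonmonotone trust-region method for continuously differentiable $F$. The main result there, Theorem 1, states that all accumulation points are stationary. It assumes that the Jacobians are bounded along the iterates, that $f$ is uniformly continuous on a level set, and that the steps obey a length bound and a Cauchy-type decrease condition. The related methods in [13, 27] admit semismooth $F$, but need a continuously differentiable merit function. For nonsmooth objectives, Cauchy steps based on one subgradient can lead to nonstationary limits [3]. A known remedy, going back to Goldstein [12], combines subgradients from nearby points. It yields stationarity of accumulation points [2, 8, 16, 23].

Convergence of the entire sequence is a harder question, usually approached through the Kurdyka–Łojasiewicz inequality [7, 19]. The closest results known to us are the following.

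- Trust-region methods for analytic objectives are treated in [1].
- The framework of [4] and its nonmonotone extensions [14, 21, 26] allow nonsmooth objectives. They need a subgradient at the new iterate that is controlled by the step length or a surrogate of it. Proximal steps supply one, but explicit steps in general do not. For $h(s)=1+|s|$, the iterates would have to land exactly on the kink.
- Noll [24] treats explicit descent methods under an additional regularity condition on the objective, namely a strict standard model.
- Lai and Song [20] prove convergence of bounded subgradient sequences with step sizes of order $1/k$, for locally Lipschitz functions definable in polynomially bounded structures. That method has no descent test and no fast local phase, and its sequences may have infinite length.

Our method retains the subproblem and admits the reference value and the radius reset of [15]. We change the acceptance test and the Cauchy step. For this modified method we prove three results.

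1. If $F$ is semismooth, every accumulation point is stationary (Theorem 1). None of the further assumptions of [15] is needed.
2. If $F$ is also definable near an accumulation point, in any o-minimal structure, then the entire sequence converges to that point and has finite length (Theorem 2). The limit may be nonisolated or singular, and its residual may be nonzero.
3. With projected Newton steps, convergence to a regular solution is superlinear (Theorem 3).

Theorem 2 and the inequality behind it (Proposition 1) are the main contribution, while Theorems 1 and 3 adapt known arguments. We know of no earlier finite-length theorem that covers all definable locally Lipschitz functions for a method using only function values and subgradients, even in the monotone unconstrained case.

Section 2 describes the algorithm. Sections 3 and 4 contain the global and the local analysis. Section 5 gives a limiting example, and Sect. 6 concludes.

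*Notation:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and the maximum norm, and $P_X$ is the Euclidean projection onto a closed convex set $X$. We abbreviate $h^k:=h(x^k)$.

## 2 Trust-region algorithm

The following semismoothness condition [25] is in force throughout.

**Assumption 1** For every $x\in\Omega$,

$$\sup_{V\in\partial F(y)}\|F(y)-F(x)-V(y-x)\|=o(\|y-x\|)\qquad\text{as }y\to x. \tag{3}$$

It holds for continuously differentiable and for piecewise smooth maps. It also holds for every locally Lipschitz map that is locally definable in the sense of Sect. 3.1, see [6].

At each $y\in\Omega$ we suppose that one arbitrary matrix $V(y)\in\partial F(y)$ is available. If $F(y)\ne0$, we write

$$\partial h(y)=\{V^TF(y)/h(y)\mid V\in\partial F(y)\},\qquad g(y):=V(y)^TF(y)/h(y).$$

The sets $\partial h(y)$ are convex and compact, are uniformly bounded on bounded subsets of $\Omega$, and depend upper semicontinuously on $y$ where $F(y)\neq0$ [9]. The method evaluates $F$ only in $\Omega$ and stops if it meets a zero. We disregard that case from now on.

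### 2.1 Nonmonotonicity technique

The index $k$ counts successful iterations only. Fix $\lambda\in(0,1]$ and an integer $M\ge0$. A reference value $R$ is *admissible* at $x^k$ if

$$h^k\le R\le\lambda h^k+(1-\lambda)W_k,\qquad W_k:=\max_{0\le j\le\min\{k,M\}}h^{k-j}. \tag{4}$$

This includes the monotone choice $R=h^k$. It also includes the rules of [15, 27], whose reference values $C$ for $f$ satisfy

$$(h^k)^2\le 2C\le\lambda'(h^k)^2+(1-\lambda')W_k^2$$

for some $\lambda'\in(0,1]$. Indeed, concavity of the square root gives $\sqrt{2C}\le W_k-\frac{\lambda'}2(W_k-h^k)$, so $R:=\sqrt{2C}$ is admissible with $\lambda=\lambda'/2$. Counting unsuccessful iterations in the memory, as in [15], only shortens the window.

### 2.2 Cauchy step and radius strategy

The feasible part of the trust region is the box

$$D(x,\Delta):=\{d\mid x+d\in\Omega,\ \|d\|_\infty\le\Delta\}.$$

In the spirit of [12], we measure stationarity at scale $\Delta$ by

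$$\chi(x,\Delta):=\inf_{g\in G(x,\Delta)}\ \max_{d\in D(x,\Delta)}\frac{-g^Td}{\Delta},$$

where $G(x,\Delta)$ is the convex hull of all $\partial h(y)$ with $y\in x+D(x,\Delta)$ and $F(y)\ne0$.

We reduce the radius only after verifying that $\chi$ is small. The next procedure either does so or finds a good step. Its bisection and averaging steps adapt ideas from [17, 23, 28, 29] to the box. It depends on an exponent $\gamma>0$.

**Algorithm 1** (Cauchy-type procedure)

Given $x\in\Omega$, $\Delta>0$ and $R\ge h(x)$, set $D:=D(x,\Delta)$, $\mu:=\Delta^{\gamma-1}$ and $g:=g(x)$.

- (a) Set $d:=P_D(-g/\mu)$ and $\pi:=-g^Td$. If $\pi\le\Delta^{1+\gamma}$, return without a step.
- (b) If $R-h(x+d)\ge\pi/2$, return $d$.
- (c) Let $\xi(t):=h(x+td)+\pi t/2$ and $[t_-,t_+]:=[0,1]$. If $g':=g(x+td)$ satisfies $(g')^Td\ge-3\pi/4$ for $t=t_-$ or $t=t_+$, go to (d) with this $g'$. Otherwise replace $[t_-,t_+]$ by one of its halves for which $\xi(t_+)>\xi(t_-)$, and repeat the test.
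- (d) Set $\tau:=\min\{1,\ \mu(g'-g)^Td/\|g'-g\|^2\}$, replace $g$ by $g+\tau(g'-g)$, and go to (a).

**Lemma 1** *Algorithm 1 terminates after finitely many evaluations. If it returns a step $d$, then $R-h(x+d)>\frac12\Delta^{1+\gamma}$. Otherwise*

$$\chi(x,\Delta)\le c_n\Delta^\gamma,\qquad c_n:=1+n/2. \tag{5}$$

*Proof* We first show that (c) is finite. Since (b) has failed and $R\ge h(x)$, we have $\xi(1)>\xi(0)$. Hence a suitable half always exists. Suppose that the bisection never ends. Let $\bar t$ be the common point of the intervals and $\bar y:=x+\bar td$. For $y$ with $F(y)\ne0$ and $v(y):=F(y)/h(y)$,

$$h(y)-h(\bar y)-g(y)^T(y-\bar y)=v(y)^T\big[F(y)-F(\bar y)-V(y)(y-\bar y)\big]+\big[v(y)^TF(\bar y)-h(\bar y)\big].$$

The last bracket vanishes if $F(\bar y)=0$. Otherwise it equals $-\frac12h(\bar y)\|v(y)-v(\bar y)\|^2=O(\|y-\bar y\|^2)$. By (3), the left-hand side is therefore $o(\|y-\bar y\|)$. Applying this at both endpoints, where the test in (c) fails, gives

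$$\xi(t_+)-\xi(t_-)\le-\tfrac\pi4(t_+-t_-)+o(t_+-t_-).$$

This is eventually negative, a contradiction.

Next, every $g$ generated by the procedure lies in the bounded set $G(x,\Delta)$. Define

$$\Theta(g):=\max_{e\in D}\big\{-g^Te-\tfrac\mu2\|e\|^2\big\}\ge0.$$

The maximizer is the vector $d$ from (a). Strong concavity gives

$$-g^Te-\tfrac\mu2\|e\|^2\le\Theta(g)-\tfrac\mu2\|e-d\|^2\qquad\forall e\in D,$$

and hence $\Theta(g+w)\le\Theta(g)-w^Td+\|w\|^2/(2\mu)$ for all $w$. In (d) we have

$$b:=(g'-g)^Td\ge\pi/4>\Delta^{1+\gamma}/4,$$

so $\tau$ is bounded away from zero. The update reduces $\Theta$ by at least $\tau b/2$. Consequently, (d) is executed only finitely often.

The claim about a returned step follows from the tests in (a) and (b). If no step is returned, then for all $e\in D$,

$$-g^Te\le\Theta(g)+\tfrac\mu2n\Delta^2\le\pi+\tfrac n2\Delta^{1+\gamma}\le c_n\Delta^{1+\gamma}.$$

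This proves (5). □

### 2.3 Algorithm

**Algorithm 2** (Nonmonotone trust-region method)

- (S.0) Choose $x^0\in\Omega$, $\gamma\in(0,1)$, $\rho\in(0,\frac12)$, $\sigma\in(0,1)$ and $0<\Delta_{\min}\le\Delta_{\max}$. Set $k:=0$.
- (S.1) Choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$.
- (S.2) Choose an admissible $R$ and a trial step $d\in D(x^k,\Delta)$. Go to (S.4) if
$$R-h(x^k+d)\ge\rho\Delta^{1+\gamma}. \tag{6}$$
- (S.3) Run Algorithm 1 with $(x^k,\Delta,R)$. If it returns a step $d$, go to (S.4). Otherwise call the radius unsuccessful, replace $\Delta$ by $\sigma\Delta$, and go to (S.2).
- (S.4) Set $x^{k+1}:=x^k+d$ and $\Delta_k:=\Delta$. Increase $k$ by one and go to (S.1).

In (S.1) one may use the adaptive radius that [15] assigns after a successful iteration. The intended trial step is an approximate solution of

$$\min_d\ \tfrac12\|F(x^k)+V(x^k)d\|^2\quad\text{s.t.}\quad d\in D(x^k,\Delta),$$

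such as the projected, active-set or exact Newton step of [15]. The global theory allows any trial step. A test similar to (6) appears in the derivative-free method of [22].

By Lemma 1, every accepted step satisfies (6), including those from (S.3).

**Lemma 2** *Let $z^j\to x^*$ in $\Omega$, $\varepsilon_j\to0$ with $\varepsilon_j>0$, and $\chi(z^j,\varepsilon_j)\to0$. Then $x^*$ is stationary.*

*Proof* We may assume $F(x^*)\ne0$. Choose $g^j\in G(z^j,\varepsilon_j)$ with

$$\max_{d\in D(z^j,\varepsilon_j)}\big(-(g^j)^Td\big)/\varepsilon_j\to0.$$

By upper semicontinuity and convexity, a subsequence of $\{g^j\}$ converges to some $g\in\partial h(x^*)$. Let $x\in\Omega$ and $K:=1+\sup_j\|x-z^j\|_\infty$. For large $j$, the vector $\varepsilon_j(x-z^j)/K$ belongs to $D(z^j,\varepsilon_j)$. Passing to the limit gives $g^T(x-x^*)\ge0$, which is (2). □

If the radius is reduced infinitely often at some $x^k$, then $x^k$ is stationary by (5) and Lemma 2. We therefore assume below that Algorithm 2 generates an infinite sequence $\{x^k\}$.

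## 3 Global convergence

### 3.1 Some technical results

The first lemma shows that a fixed fraction of each decrease is permanent. The idea is due to Ulbrich [27].

**Lemma 3** *The sequence $\{W_k\}$ is nonincreasing, and*

$$\Delta_k^{1+\gamma}\le C_0\,(W_k-W_{k+M+1}),\qquad C_0:=1/(\rho\lambda^M). \tag{7}$$

*Moreover, $\{h^k\}$ and $\{W_k\}$ have a common limit $h^*$, and $\Delta_k\to0$.*

*Proof* By (4) and (6), $W_k-h^{k+1}\ge\rho\Delta_k^{1+\gamma}$. In particular, $W_{k+1}\le W_k$. For $i\ge k+1$ we have $h^{i+1}\le\lambda h^i+(1-\lambda)W_k$, that is,

$$W_k-h^{i+1}\ge\lambda(W_k-h^i).$$

Since $W_{k+M+1}$ is the largest of $h^{k+1},\dots,h^{k+M+1}$, we obtain

$$W_k-W_{k+M+1}\ge\lambda^M(W_k-h^{k+1})\ge\rho\lambda^M\Delta_k^{1+\gamma}.$$

The left-hand side tends to zero because $W_k\ge0$. All claims follow. □

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*.

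We say that $F$ is *definable near* $x^*$ if its restriction to some cube centred at $x^*$ is definable in some o-minimal structure. Examples are continuous subanalytic maps, in particular all maps built from analytic functions by finitely many compositions with $\min$, $\max$ and norms.

We use the following standard facts [11].

- (O1) Sets described by first-order formulas in definable data are definable. By Carathéodory's theorem, this applies to $\partial F$, $G$ and $\chi$ when $F$ is definable.
- (O2) A definable real function on $(0,\eta)$ is continuously differentiable and monotone on some $(0,\eta')$.
- (O3) A definable family of nonempty sets has a definable selection.
- (O4) In the structure of globally subanalytic sets, a positive definable function is asymptotic to $ct^a$ as $t\downarrow0$, for some $c>0$ and rational $a$.

For a definable function $\zeta$, fact (O2) has the consequence

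$$|\zeta(t)|\le ct\ \text{ for small }t>0\quad\Longrightarrow\quad|\zeta'(t)|\le c+o(1)\ \text{ as }t\downarrow0. \tag{8}$$

Indeed, $\zeta'$ is definable and thus has a limit in $[-\infty,+\infty]$. By the mean value theorem, this limit equals $\lim_{t\downarrow0}\zeta(t)/t$.

The nonsmooth Kurdyka–Łojasiewicz inequality [7] bounds subgradients at a single point from below. We need to exclude cancellation among subgradients at different points of the trust region. This is possible as long as the radius is at most a fixed multiple of the gap in $h$.

**Proposition 1** *Let $F$ be definable near $x^*\in\Omega$. Then there are $\varepsilon,\eta,L>0$ and a nonincreasing integrable function $\varphi:(0,\eta)\to(0,\infty)$ such that*

$$\varphi\big(h(x)-h(x^*)\big)\,\chi(x,\Delta)\ge1 \tag{9}$$

*whenever $x\in\Omega$, $\|x-x^*\|_\infty\le\varepsilon$ and $0<4L\Delta\le h(x)-h(x^*)<\eta$. If $F$ is subanalytic near $x^*$, one can take $\varphi(t)=Ct^{-\theta}$ with $\theta\in[0,1)$.*

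*Proof* Choose $\varepsilon,L>0$ such that, on the open cube of radius $2\varepsilon$ about $x^*$, the map $F$ is definable and satisfies $\|F(y)-F(z)\|\le L\|y-z\|_\infty$. For $y$ in this cube with $F(y)\neq0$,

$$|g^Te|\le L\|e\|_\infty\qquad\forall g\in\partial h(y),\ e\in\mathbb R^n. \tag{10}$$

For $0<t<4L\varepsilon$, let

$$S_t:=\{(x,\Delta)\mid x\in\Omega,\ \|x-x^*\|_\infty\le\varepsilon,\ h(x)=h(x^*)+t,\ 0<\Delta\le t/(4L)\}.$$

By o-minimality, $S_t$ is either empty for all small $t$, and there is nothing to prove, or nonempty for all small $t$. In the second case put $m(t):=\inf_{S_t}\chi$. We must bound $m$ from below.

*Step 1: Selection of curves.* By (O1), (O3) and Carathéodory's theorem, there are definable functions of $t$,

$$(x,\Delta)\in S_t,\qquad y^i\in x+D(x,\Delta),\qquad V_i\in\partial F(y^i)\qquad(i=0,\dots,n),$$

and a convex combination $g$ of the vectors $g^i:=V_i^TF(y^i)/h(y^i)$ such that

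$$-g^Td\le(m(t)+t)\,\Delta\qquad\forall d\in D(x,\Delta). \tag{11}$$

By (O2), we may take $t$ so small that these functions are continuously differentiable. A dot denotes the derivative with respect to $t$. The definition of $S_t$ gives

$$\|y^i-x\|_\infty\le\frac t{4L},\qquad|h(y^i)-h(x^*)-t|\le\frac t4. \tag{12}$$

In particular, $h(y^i)>0$.

*Step 2: A common ascent direction.* Assumption 1 at the point $y^i(t)$ yields

$$F(y^i(s))-F(y^i(t))=V_i(s)\big(y^i(s)-y^i(t)\big)+o(|s-t|)\qquad\text{as }s\to t.$$

Since $V_i$ is continuous, $\frac d{dt}F(y^i)=V_i\dot y^i$, and so $\frac d{dt}h(y^i)=(g^i)^T\dot y^i$. Applying (8) to both estimates in (12), we get

$$\|\dot y^i-\dot x\|_\infty\le\frac1{4L}+o(1),\qquad(g^i)^T\dot y^i\ge\frac34-o(1).$$

With (10), this gives $(g^i)^T\dot x\ge\frac12-o(1)$ for every $i$. Hence

$$g^T\dot x\ge\tfrac12-o(1). \tag{13}$$

*Step 3: The bounds.* The index sets $\{j\mid x_j-l_j<\Delta\}$ and $\{j\mid u_j-x_j<\Delta\}$ are constant for small $t$. Let $A$ be their union. For $j\in A$, applying (8) to $x_j-l_j$ or $u_j-x_j$ shows that $|\dot x_j|\le1/(4L)+o(1)$.

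Let $v$ be obtained from $\dot x$ by setting the components in $A$ to zero. By (10) and (13),

$$g^Tv\ge\tfrac14-o(1)\ge\tfrac15$$

for small $t$. The vector $d:=-\Delta v/\|v\|_\infty$ lies in $D(x,\Delta)$, because it changes only components at distance at least $\Delta$ from both bounds. Inserting it into (11) yields

$$m(t)+t\ge\frac1{5\|v\|_\infty}\ge\frac1{5\|\dot x(t)\|_\infty}. \tag{14}$$

*Step 4: Integrability.* The components of $x(t)$ are bounded and monotone near zero, so $\|\dot x\|_\infty$ is integrable there. By (O2), near zero this function is either nonincreasing or bounded. Thus it has a positive, nonincreasing, integrable majorant $\ell$, namely itself or a constant. Since $t\ell(t)\le\int_0^t\ell\to0$, inequality (14) gives $m(t)\ge1/(10\ell(t))$ for small $t$. This is (9) with $\varphi:=10\ell$. The last assertion follows from (O4) and the integrability of $\ell$. □

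Selecting a curve of nearly minimal slope is Kurdyka's device [19]. The additional point here is that $\dot x$ is an ascent direction for all $n+1$ subgradients at once. Related lower bounds for Goldstein subgradients are proved in [10, 18], near minimizers with quadratic growth and additional smooth structure.

The restriction on $\Delta$ has the right order. For $F(s)=1+|s|$ and $x^*=0$, we have $\chi(s,\Delta)=0$ as soon as $\Delta\ge h(s)-h(0)$.

### 3.2 Main global convergence results

**Theorem 1** *Let Assumption 1 hold, and let $\{x^k\}$ be generated by Algorithm 2. Then $\Delta_k\to0$ and, for all large $k$,*

$$\chi(x^k,\Delta_k/\sigma)\le c_n(\Delta_k/\sigma)^\gamma. \tag{15}$$

*Every accumulation point of $\{x^k\}$ is stationary.*

*Proof* By Lemma 3, $\Delta_k\to0$. Once $\Delta_k<\Delta_{\min}$, the radius $\Delta_k/\sigma$ must have been unsuccessful at $x^k$. So (15) follows from (5), and Lemma 2 gives the last claim. □

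For continuously differentiable $F$, this is the conclusion of [15, Theorem 1] without Assumptions 1–3 of that paper. We now come to our main result.

**Theorem 2** *Let Assumption 1 hold, and let $\{x^k\}$ be generated by Algorithm 2. Suppose that $\{x^k\}$ has an accumulation point $x^*$ near which $F$ is definable. Then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|_\infty\le\sum_{k=0}^\infty\Delta_k<\infty,$$

*and the entire sequence converges to the stationary point $x^*$. If $F$ is subanalytic near $x^*$, then $\|x^k-x^*\|=O(k^{-\nu})$ for some $\nu>0$.*

*Proof* By Lemma 3, $h(x^*)=h^*$. The numbers $w_k:=W_k-h^*$ are nonincreasing and tend to zero, and they are positive by (7). Take $\varepsilon,\eta,L,\varphi$ from Proposition 1, and let $U:=\{x\mid\|x-x^*\|_\infty\le\varepsilon\}$. Choose $k_0$ such that $w_k<\eta$ and (15) hold for all $k\ge k_0$.

*Step 1: A lower bound for the radius.* Define

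$$\psi(t):=c_n\sigma^{-\gamma}\varphi(t)+\Big(\frac{4L}{\sigma t}\Big)^{\gamma}.$$

This function is nonincreasing. It is integrable on $(0,\eta)$ because $\gamma<1$. We claim that

$$\psi(h^j-h^*)\,\Delta_j^\gamma\ge1\qquad\text{if }j\ge k_0,\ x^j\in U,\ h^j>h^*. \tag{16}$$

If $4L\Delta_j/\sigma\le h^j-h^*$, this follows from (9), (15) and the first term of $\psi$. Otherwise $\Delta_j>\sigma(h^j-h^*)/(4L)$, and it follows from the second term.

*Step 2: A telescoping bound.* Let $\beta:=1/(1+\gamma)$ and

$$\Psi(s):=\int_0^s\big(C_0\,\psi(t/2)+2C_0^\beta\,t^{\beta-1}\big)\,dt,\qquad0\le s<\eta.$$

We show that

$$\Delta_k\le\Psi(w_{k-M})-\Psi(w_{k+M+1})\qquad\text{if }k\ge k_0+M\text{ and }x^{k-M},\dots,x^k\in U. \tag{17}$$

Write $a:=w_{k-M}$, $b:=w_{k+M+1}$ and $\bar\Delta:=\max_{k-M\le j\le k}\Delta_j$. Some $j\in\{k-M,\dots,k\}$ satisfies $h^j-h^*=w_k>0$. Therefore (16) and (7) give

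$$\psi(w_k)\,\bar\Delta^\gamma\ge1,\qquad\bar\Delta^{1+\gamma}\le C_0(a-b). \tag{18}$$

If $w_k\ge a/2$, it follows that

$$\bar\Delta\le C_0(a-b)\,\psi(a/2)\le C_0\int_b^a\psi(t/2)\,dt.$$

If $w_k<a/2$, then also $b<a/2$, and

$$\bar\Delta\le(C_0a)^\beta\le2C_0^\beta(a-b)\,a^{\beta-1}\le2C_0^\beta\int_b^at^{\beta-1}\,dt.$$

Since $\Delta_k\le\bar\Delta$, both cases imply (17).

*Step 3: The iterates stay in $U$.* The point $x^*$ is an accumulation point, $\Delta_k\to0$ and $\Psi(w_k)\to0$. Hence there is $N\ge k_0+M$ with

$$x^{N-M},\dots,x^N\in U,\qquad\|x^N-x^*\|_\infty+(2M+1)\Psi(w_{N-M})\le\varepsilon.$$

Suppose that $x^{N-M},\dots,x^K\in U$ for some $K\ge N$. Summing (17) gives

$$\|x^{K+1}-x^N\|_\infty\le\sum_{k=N}^K\Delta_k\le(2M+1)\Psi(w_{N-M}), \tag{19}$$

so $x^{K+1}\in U$. By induction, (19) holds for every $K\ge N$. Thus $\sum_k\Delta_k<\infty$, and the sequence converges. Its limit is $x^*$, which is stationary by Theorem 1.

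*Step 4: The rate.* In the subanalytic case, $\psi(t)=O(t^{-\theta})$ for some $\theta\in[\gamma,1)$. Put $q:=\theta(1+\gamma)/\gamma$. By (18), $w_k^q=O(w_{k-M}-w_{k+M+1})$. Hence $\sum_kw_k^q<\infty$, and monotonicity gives $w_k=O(k^{-1/q})$. Summing (17) from $k$ onwards, we obtain

$$\|x^k-x^*\|_\infty\le(2M+1)\Psi(w_{k-M})=O\big(w_{k-M}^{1-\theta}+w_{k-M}^{\beta}\big).$$

The claim follows with $\nu:=\min\{1-\theta,\beta\}/q$. □

Locally definable, locally Lipschitz maps satisfy Assumption 1, so we obtain the following alternative.

**Corollary 1** *If $F$ is locally Lipschitz and definable near every point of $\Omega$, then either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a stationary point.*

A Clarke stationary point may still admit descent directions. The freedom in (S.2) can be used to exclude this, by a device similar to dense polling in direct search [5].

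**Corollary 2** *Let Assumption 1 hold. In each execution of (S.2), draw a vector uniformly from $D(x^k,\Delta)$, using fresh randomness, and take a trial step whose value of $h$ is no larger than that of the drawn vector. Then, almost surely, every accumulation point $x^*$ of an infinite run satisfies*

$$h(x)\ge h(x^*)-\rho\big(\|x-x^*\|_\infty/\sigma\big)^{1+\gamma}\qquad\forall x\in\Omega\text{ with }\|x-x^*\|_\infty<\Delta_{\min}.$$

*In particular, the limit in Theorem 2 then has no feasible direction of first-order descent.*

*Proof* Let $B\subseteq\Omega$ be a box with rational vertices and positive volume, and let $\delta>0$ be rational. Call a draw *eligible* if $\Delta\le\delta/\sigma$ and $B\subseteq x^k+D(x^k,\Delta)$. An eligible draw produces a point of $B$ with conditional probability at least $\operatorname{vol}(B)(\sigma/(2\delta))^n$. By the conditional Borel–Cantelli lemma, the following holds almost surely for all pairs $(B,\delta)$: if infinitely many draws are eligible, then infinitely many of them hit $B$.

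Fix such a run and points $x^*,x$ as in the statement. Choose $\delta$ with $\|x-x^*\|_\infty<\delta\le\Delta_{\min}$, and choose $B$ inside the open cube of radius $\delta$ about $x^*$. For large $k$ we have $\Delta_k<\delta$, so some radius in $[\delta,\delta/\sigma)$ is tried at $x^k$. The corresponding draw is eligible when $x^k$ is close to $x^*$. Thus $B$ is hit infinitely often by eligible draws.

The radii of eligible draws are bounded away from zero, so these draws eventually fail (6). Since $R\ge h^k\to h(x^*)$, we conclude that

$$\max_Bh\ge h(x^*)-\rho(\delta/\sigma)^{1+\gamma}.$$

Now let $B$ shrink to $x$, and then let $\delta\downarrow\|x-x^*\|_\infty$. □

## 4 Local convergence

We use the projected Newton step of [15, 27]. If $V(x^k)$ is nonsingular, let

$$d_N^k:=-V(x^k)^{-1}F(x^k),\qquad d_P^k:=P_{D(x^k,\Delta)}(d_N^k).$$

We call a solution $x^*$ of (1) *regular* if there is $\kappa>0$ with $\|V(x)^{-1}\|\le\kappa$ for all $x\in\Omega$ near $x^*$. This holds, for example, if every element of $\partial F(x^*)$ is nonsingular.

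**Theorem 3** *Let Assumption 1 hold, and let a regular solution $x^*$ be an accumulation point of a sequence generated by Algorithm 2. Suppose that the trial steps satisfy $h(x^k+d)\le h(x^k+d_P^k)$ whenever $d_P^k$ is defined. Then:*

- *(a) Eventually, every accepted step is a trial step from (S.2).*
- *(b) The entire sequence converges Q-superlinearly to $x^*$.*
- *(c) The rate is Q-quadratic if the remainder in (3) at $x^*$ is $O(\|y-x^*\|^2)$.*

*Proof* For $x\in\Omega$ near $x^*$, let $d_N:=-V(x)^{-1}F(x)$ and $x^+:=P_\Omega(x+d_N)$. As in [25], condition (3) gives

$$\|x^+-x^*\|\le\|x+d_N-x^*\|\le\kappa\|F(x)-V(x)(x-x^*)\|=o(\|x-x^*\|).$$

Hence, near $x^*$,

$$\|x-x^*\|\le2\|d_N\|\le2\kappa h(x),\qquad h(x^+)=o(\|x-x^*\|),\qquad h(x^+)\le(1-2\rho)h(x). \tag{20}$$

Let $x=x^k$ and $\hat\Delta:=(2h^k)^{1/(1+\gamma)}$. If $x^k$ is close enough to $x^*$, then

$$\hat\Delta\le\Delta_{\min},\qquad\|d_N^k\|_\infty\le\kappa h^k\le\sigma\hat\Delta.$$

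Thus $x^k+d_P^k=x^+$ for every radius $\Delta\ge\sigma\hat\Delta$. Consider such a radius.

If $\Delta^{1+\gamma}\le2R$, the trial step is accepted, because

$$R-h(x^k+d)\ge R-h(x^+)\ge2\rho R\ge\rho\Delta^{1+\gamma}.$$

If $\Delta^{1+\gamma}>2R$, then Algorithm 1 cannot return a step, by Lemma 1.

Since $R\ge h^k$, a trial step is accepted at the latest at the first radius not exceeding $\hat\Delta$. That radius is at least $\sigma\hat\Delta$. Consequently, $h^{k+1}\le h(x^+)$.

Because $\Delta_k\to0$, the point $x^{k+1}$ also lies in the neighbourhood where (20) holds, provided that $k$ is large. Therefore

$$\|x^{k+1}-x^*\|\le2\kappa h^{k+1}\le2\kappa h(x^+)=o(\|x^k-x^*\|).$$

Starting from a late iterate close to $x^*$, induction proves (a) and (b). Under the hypothesis of (c), the same estimates hold with $O(\|x^k-x^*\|^2)$ on the right. □

Theorems 1–3 concern one algorithm, so no further safeguard is needed to combine the global and the local results.

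## 5 A limiting example

For short steps, the conditions of [15] allow a decrease that is quadratic in the step length. In our test this corresponds to $\gamma=1$. Lemmas 1–3 and Theorem 1 remain valid for that value, but Theorem 2 does not, even for a piecewise affine map and the monotone rule.

**Example 1** Let $F(s,y):=(1+|s|,\,0)^T$ and $\Omega:=[-2,2]^2$. Take

$$\gamma=1,\qquad\sigma=\Delta_{\min}=\tfrac12,\qquad\Delta_{\max}=1,\qquad R=h^k,\qquad x^0=(\tfrac14,0).$$

At an iterate $(s_k,y_k)$ with $0<s_k\le\frac14$ and $|y_k|\le1$, choose the initial radius in the form $2^js_k\in[\frac12,1]$.

For the radii $\Delta\ge2s_k$, use the trial step zero, which is rejected. In Algorithm 1 we have $\mu=1$ and $g=(\alpha,0)$, so $\pi=|\alpha|\min\{|\alpha|,\Delta\}$. If $\pi>\Delta^2$, then $d=(\pm\Delta,0)$, and this step does not decrease $h$. Hence all these radii are unsuccessful.

For $\Delta=s_k$, use the trial step $(-s_k^2,\pm s_k)$, which satisfies (6). Then $s_{k+1}=s_k(1-s_k)\to0$. Thus $\prod_k(1-s_k)=0$, and so $\sum_ks_k=\infty$. We can therefore choose the signs so that $y_k$ remains in $[-1,1]$ and crosses $[0,\frac12]$ infinitely often. Every point of $\{0\}\times[0,\frac12]$ is then an accumulation point.

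## 6 Final remarks

By changing the acceptance test and the Cauchy step, we have extended the global convergence theorem of [15] to semismooth systems. For definable systems, we have strengthened its conclusion to convergence of the entire sequence whenever an accumulation point exists. Proposition 1 does not depend on the algorithm and may be useful for other methods that combine nearby subgradients.

As in the smooth case, a stationary limit need not solve (1). Our proofs use $\lambda>0$ in (4) and do not cover the pure maximum rule. The bisection in Algorithm 1 is finite, but we have no a priori bound on its length. The paper is theoretical, and the practical cost of the method remains to be tested.
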